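# On the Threshold of Minimaxity of Tikhonov Regularization for Nondiagonal Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear inverse problem in Gaussian white noise whose solution lies in a ball of the Besov space $B^r_{2\infty}$. The self-adjoint operator $A$ need not be diagonal in the basis defining the ball. Suppose that its eigenvalues are $O(j^{-\gamma})$ and that $\|Ax\|^2\ge c\sum b_jj^{-2\gamma-1}x_j^2$, where $b_j$ is nondecreasing and $b_j/j$ is nonincreasing. We prove that Tikhonov regularization, with a quadratic penalty chosen for the operator and the noise level, is asymptotically minimax for all such operators if and only if $b_j/\log j\to\infty$. For $b_j=(1+\log j)^\beta$, $0\le\beta<1$, we find the exact worst-case loss of efficiency. For these $b_j$ we also construct an operator with eigenvalues $j^{-\gamma}(1+o(1))$ for which the minimax rate is the usual one, but no linear estimator attains it.

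*AMS classification:* 65R30, 62G08, 62C20, 62J07.

*Keywords:* Tikhonov regularization, asymptotic minimaxity, Besov ball, link condition, linear estimator.

## 1. Introduction

Ermakov [4, 5] showed that the Tikhonov regularization algorithm (TRA) attains the sharp asymptotics of the minimax risk on a ball of $B^r_{2\infty}$, under regularity assumptions on the eigenvalues of the operator. This is an analogue of Pinsker's theorem [10] for ellipsoids. In [4] the ball is defined through the eigenvectors of the operator. Smoothness, however, is a property of the solution, and the operator is seldom diagonal in the basis that describes it. We ask how far from diagonal the operator may be.

In the diagonal case linear estimators lose at most a factor $1.25$ on such balls [3]. On an ellipsoid they lose at most a constant factor for any operator (see [9]). For nondiagonal operators, rates of convergence are usually derived from link conditions, which compare $\|Ax\|$ with norms of a Hilbert scale [7]. The closest general result is due to Juditsky and Nemirovski [6]. For an intersection of $K$ elliptic cylinders and an arbitrary operator, they bound the ratio of the linear minimax risk to the minimax risk $R$ by $6\log(8M_*^2K/R)$, where $M_*$ measures the size of the set. For Besov balls and polynomial rates this bound is of order $\log(1/\epsilon)$, where $\epsilon$ is the noise level. It does not decide whether anything is actually lost.

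We find the exact boundary, in terms of a lower link condition, for operators with eigenvalues $O(j^{-\gamma})$. The weights in this condition may be much smaller than $j^{-\gamma}$: the critical weights are $j^{-\gamma-1/2}\sqrt{\log j}$. Above this level, TRA with a suitable penalty is always asymptotically minimax. At this level it keeps the rate but may lose the constant. Below it, all linear estimators may lose the rate. Such a loss of rate is familiar for Besov balls with integrability index less than 2 [2]. Here it occurs for index 2 and quadratic loss.

The proofs use several known ideas. The penalty comes from the least favorable Gaussian prior, as in [10, 6]. We condition this prior on the ball even when the ball has very small probability, and we control that probability by the Gaussian correlation inequality [11]. In the examples, the $\log(1/\epsilon)$ dyadic scales of the ball act as separate slabs. Intersections of many slabs were used in [8] to show that semidefinite relaxation can lose a logarithm.

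Below, $c$ and $C$ are positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

## 2. Main Results

Let $\{\phi_j\}$ be an orthonormal basis of a real Hilbert space $H$, and write $x_j=\langle x,\phi_j\rangle$. We observe
$$Y=Ax+\epsilon\xi,$$
where $A$ is a known bounded self-adjoint operator and $\xi$ is Gaussian white noise. For fixed $r>0$ and $P_0>0$, the solution belongs to
$$\mathbb B=\Big\{x:\ \sup_i\, i^{2r}\sum_{j\ge i}x_j^2\le P_0\Big\}.$$

For a nonnegative trace class operator $Q$, the TRA with penalty $\epsilon^2\|Q^{-1/2}x\|^2$ is
$$\hat x_Q=QA(AQA+\epsilon^2I)^{-1}Y.$$
The penalty is infinite outside the range of $Q^{1/2}$. The asymptotically minimax estimator of [4] has $Q=\operatorname{diag}(2rP_0j^{-2r-1})$. We allow $Q$ to depend on $A$ and $\epsilon$.

Denote by $R_\epsilon$, $R_{l\epsilon}$ and $R_{T\epsilon}$ the infima of $\sup_{x\in\mathbb B}E_x\|\hat x-x\|^2$ over all estimators, all linear estimators and all $\hat x_Q$, respectively. Thus $R_\epsilon\le R_{l\epsilon}\le R_{T\epsilon}$.

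Fix $\gamma>0$ and a sequence $b=\{b_j\}$ such that $b_1=1$, $b_j$ is nondecreasing and $b_j/j$ is nonincreasing. Let $\mathcal A(b)$ be the class of operators that satisfy the following two assumptions, with constants depending on the operator.

**A1.** $A$ is compact, and its eigenvalues, ordered by decreasing modulus, satisfy $|a_j|\le Cj^{-\gamma}$.

**A2.** For all $x\in H$,
$$\|Ax\|^2\ge c\sum_{j=1}^\infty b_j\,j^{-2\gamma-1}x_j^2 .$$

We call $A$ *regular* if it is positive, $a_j=j^{-\gamma}(1+o(1))$, and $\|Ax\|^2\le C\sum j^{-2\gamma}x_j^2$. All our counterexamples are regular.

**Theorem 2.1.**

*(i) If $b_j/\log j\to\infty$, then $R_{T\epsilon}=R_\epsilon(1+o(1))$ as $\epsilon\to0$ for every $A\in\mathcal A(b)$. Otherwise, for every $M$ there is a regular $A\in\mathcal A(b)$ with $\limsup_{\epsilon\to0}R_{l\epsilon}/R_\epsilon>M$.*

*(ii) If $\liminf b_j/\log j>0$, then $R_{T\epsilon}\asymp R_\epsilon$ as $\epsilon\to0$ for every $A\in\mathcal A(b)$. Otherwise, there is a regular $A\in\mathcal A(b)$ with $\limsup_{\epsilon\to0}R_{l\epsilon}/R_\epsilon=\infty$.*

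The next theorem gives the size of the loss below the threshold.

**Theorem 2.2.** *Let $b_j=(1+\log j)^\beta$ with $0\le\beta<1$. Then, for every $A\in\mathcal A(b)$,*
$$\limsup_{\epsilon\to0}\frac{R_{T\epsilon}}{R_\epsilon\log\log(1/\epsilon)}\le2(1-\beta).\tag{2.1}$$
*For some regular $A\in\mathcal A(b)$ equality holds, even with $R_{l\epsilon}$ in place of $R_{T\epsilon}$. With $\beta=0$, inequality (2.1) holds without A1 and A2.*

The lower bounds above hold along a sequence of noise levels. A loss can also occur at all small noise levels. Put
$$p=2r+2\gamma+1,\qquad\kappa=2r/p.$$
In the diagonal problem with $a_j=j^{-\gamma}$, the minimax rate is $\epsilon^{2\kappa}$.

**Theorem 2.3.** *Let $b$ be as in Theorem 2.2. There is a regular $A\in\mathcal A(b)$ such that, as $\epsilon\to0$,*
$$R_\epsilon\asymp\epsilon^{2\kappa},\qquad R_{l\epsilon}\asymp R_{T\epsilon}\asymp\epsilon^{2\kappa}\big(\log\log(1/\epsilon)\big)^{1-\kappa}.$$
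*This loss is the largest possible: for every bounded self-adjoint $A$ with $R_\epsilon=O(\epsilon^{2\kappa})$, we have $R_{T\epsilon}=O\big(\epsilon^{2\kappa}(\log\log(1/\epsilon))^{1-\kappa}\big)$.*

**Example 2.1.** Suppose that
$$c\sum j^{-2\gamma'}x_j^2\le\|Ax\|^2\le C\sum j^{-2\gamma}x_j^2 .$$
If $\gamma'<\gamma+1/2$, Theorem 2.1 applies with $b_j=j^{1-2(\gamma'-\gamma)}$, and TRA is asymptotically minimax. If $\gamma'\ge\gamma+1/2$, the operator of Theorem 2.3 satisfies these inequalities, so the rate may be lost. For the trigonometric basis, the critical gap is half a derivative.

**Example 2.2.** Let $\{\phi_j\}$ be the trigonometric basis. Let $Ax$ be the periodic solution $u$ of $-(\sigma u')'+u=x$, where $\sigma$ is smooth, positive and periodic. Then Example 2.1 applies with $\gamma'=\gamma=2$, although $A$ is not diagonal for nonconstant $\sigma$.

In the proofs we take $P_0=1$, which amounts to rescaling $x$ and $\epsilon$. We write $L=\log(1/\epsilon)$ and $N=\lfloor\epsilon^{-2/p}\rfloor$, so that
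$$N^{-2r}\asymp\epsilon^2N^{2\gamma+1}\asymp\epsilon^{2\kappa}.$$

## 3. Proof of Theorem 2.1: Lower Bounds

We first build a finite regression design. With bounded errors, its observations can be useless for linear estimation and still nearly locate the parameter. We then place copies of this design inside the operator.

**Proposition 3.1.** *Let $k$ be a sufficiently large integer, let $d\ge\log^5k$ be an integer, and put $K=kd$. There is a $K\times d$ matrix $U$, with rows of norm at most $\sqrt d$, that has the following properties.*

*(a) There are random vectors $g\in\mathbb R^d$ and $w\in\mathbb R^K$ such that*
$$\|g\|=1,\qquad\|w\|_\infty\le1,\qquad Egg^T=d^{-1}I,\qquad E(w-Ug)g^T=0.$$

*(b) For every $z\in\mathbb R^K$, the set $\{v:\|Uv-z\|_\infty\le1\}$ is covered by at most $\exp(\log^2k)$ Euclidean balls of squared radius $(1+o(1))/(2\log k)$. Here $o(1)$ depends only on $k$ and tends to zero as $k\to\infty$.*

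*Proof.* Fix $\delta\in(0,1/10)$. We prove the statement with squared radius $(1+4\delta)^2/((2-3\delta)\log k)$ for all $k\ge k(\delta)$, uniformly in $d$. It then suffices to let $\delta$ decrease slowly with $k$.

Put $K'=K-d$. The rows of $U$ are
$$(1-\delta)\zeta_1,\dots,(1-\delta)\zeta_{K'},\qquad\delta\sqrt d\,e_1,\dots,\delta\sqrt d\,e_d,$$
where $e_i$ are the coordinate vectors and $\zeta_j\in\{-1,1\}^d$ will be chosen below.

Property (a) holds for every choice of signs. Define $(g,w)$ as follows.

- With probability $1-\delta$, take $g$ uniform on $\{e_1,\dots,e_d\}$. Put $w_j=\langle\zeta_j,g\rangle$ for $j\le K'$ and $w_j=0$ for $j>K'$.
- With probability $\delta$, take $g$ uniform on $\{\pm d^{-1/2}\}^d$. Put $w_j=0$ for $j\le K'$ and $w_{K'+i}=\sqrt d\,g_i$.

Then $Egg^T=I/d$ and $Ewg^T=U/d$, as required.

*Choice of signs.* Put
$$q=\lfloor k/\log^3k\rfloor,\qquad\theta=\frac{1+4\delta}{\sqrt{\log k}},\qquad D_0=\Big\{v:\|v\|_\infty\le\frac2{\delta\sqrt d}\Big\}.$$
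Call $\mathbf v=(v_1,\dots,v_q)\in D_0^q$ separated if $\|v_a-v_{a'}\|\ge\theta$ for $a\ne a'$. Define
$$f_{\mathbf v}(\zeta)=\max_{a,a'}\langle\zeta,v_a-v_{a'}\rangle\ge0.$$
For a symmetric random vector $\zeta$ we have $Ef_{\mathbf v}(\zeta)=2E\max_a\langle\zeta,v_a\rangle$.

Let $\mathbf v$ be separated, and first let $\zeta$ be standard Gaussian. By the Sudakov–Fernique inequality [12, Theorem 7.2.11], $E\max_a\langle\zeta,v_a\rangle$ is at least the expected maximum of $q$ independent $N(0,\theta^2/2)$ variables. That maximum has expectation $1+4\delta+o(1)$.

To pass to uniform signs we use Lindeberg's method, as in [1]. The function $\mu^{-1}\log\sum_a\exp(\mu\langle\zeta,v_a\rangle)$ is within $\mu^{-1}\log q$ of the maximum. Its third derivative in each coordinate is bounded by $C\mu^2\delta^{-3}d^{-3/2}$. Replacing the coordinates one at a time therefore changes the expected maximum by at most
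$$2\mu^{-1}\log q+C\mu^2\delta^{-3}d^{-1/2}.$$
This tends to zero for $\mu=\log^{9/8}k$. Hence, for uniform signs and large $k$,
$$Ef_{\mathbf v}(\zeta)\ge2+7\delta,\qquad Ef_{\mathbf v}^2(\zeta)\le C\delta^{-2}\log k.$$
The second bound follows from Hoeffding's inequality and a union bound, because $\|v_a-v_{a'}\|\le4/\delta$.

Take $\zeta_1,\dots,\zeta_{K'}$ independent and uniform, and let $\bar f_{\mathbf v}$ be the average of the $f_{\mathbf v}(\zeta_j)$. Chernoff's bound, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives
$$P(\bar f_{\mathbf v}\le2+6\delta)\le\exp\Big(-\frac{K'\delta^2}{2Ef_{\mathbf v}^2}\Big)\le\exp\Big(-\frac{c\delta^4kd}{\log k}\Big).\tag{3.1}$$

With probability at least $1/2$, the matrix with rows $\zeta_j$ has norm at most $C_0\sqrt{K'}$, where $C_0$ is absolute [12, Theorem 4.4.5]. On this event
$$|\bar f_{\mathbf v}-\bar f_{\mathbf v'}|\le2C_0q\max_a\|v_a-v_a'\|.$$
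In the norm $\max_a\|v_a\|$, the separated tuples have a $\delta/(2C_0q)$-net that consists of separated tuples and has cardinality at most
$$(Cq\delta^{-2})^{qd}=\exp\big(o(kd/\log k)\big).$$
By (3.1) and a union bound, we can fix the signs so that $\bar f_{\mathbf v}\ge2+5\delta$ for every separated $\mathbf v$.

*Covering.* Suppose the set in (b) is nonempty. Translate it so that it contains zero, and call the result $D$. The last $d$ rows of $U$ give $D\subset D_0$. The first $K'$ rows give $\bar f_{\mathbf v}\le2/(1-\delta)<2+5\delta$ for all $\mathbf v\in D^q$. Thus $D$ contains no separated tuple. Consequently, every subset of $D$ is covered by fewer than $q$ balls of radius $\theta$ with centers in that subset.

It remains to reduce the squared radius by almost a half. Consider the part of $D$ in a ball with center $v_0$ and radius $t$, where $\theta^2\le(2-3\delta)t^2$. The points with $\|v-v_0\|^2\le(1-\delta)t^2$ lie in one smaller ball. Cover the remaining points by fewer than $q$ balls of radius $\theta$ whose centers $v_a$ are among these points. For a point $v$ assigned to $v_a$,
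$$\begin{aligned}\|v-(1-\delta)v_0-\delta v_a\|^2&=(1-\delta)\|v-v_0\|^2+\delta\|v-v_a\|^2-\delta(1-\delta)\|v_a-v_0\|^2\\&\le t^2\big(1-\delta+\delta(2-3\delta)-\delta(1-\delta)^2\big)\le(1-\delta^2)t^2.\end{aligned}$$
So we can multiply the squared radius by $1-\delta^2$, at the cost of multiplying the number of balls by at most $q$.

Start from $t=\theta$. After at most $\lceil\delta^{-2}\rceil$ steps we have $t^2<\theta^2/(2-3\delta)$. The number of balls is then at most $q^{2+\delta^{-2}}$, which is less than $\exp(\log^2k)$ for large $k$. ∎

**The operator.** The construction depends on a number $\nu>0$, an infinite set $\mathcal M$ of positive integers, and integers $k_m$, $m\in\mathcal M$, such that
$$k_m\ge k_0,\qquad k_m\log^7k_m\le m.\tag{3.2}$$
Here $k_0=k_0(r,\gamma,\nu)$ is sufficiently large. In estimates for block $m$, the symbol $o(1)$ denotes a quantity bounded by $\psi(k_m)$, where $\psi$ depends only on $r,\gamma,\nu$ and $\psi(k)\to0$ as $k\to\infty$. Since $m\ge k_m$, any fixed function of $m$ tending to zero is $o(1)$.

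Put $\alpha=1/(8r+8\gamma)$ and
$$\ell_m=\lceil\log k_m\rceil,\qquad d_m=\Big\lfloor\frac{\alpha m}{k_m\ell_m}\Big\rfloor,\qquad\rho_m=2^{-rm-1},\qquad\omega_m^2=1-2^{-2r(\ell_m-1)}.$$
By (3.2), $c\ell_m^6\le d_m\le m$. Define the index sets
$$I_m=\{2^m-d_m,\dots,2^m-1\},\qquad J_m=\{2^{m+\lfloor\alpha m\rfloor+i\ell_m}+m:\ 1\le i\le k_md_m\}.$$
All these sets are disjoint. Indeed, a number $2^s+m$ with $m\le s$ determines $s$ and $m$, and it lies in the lower half of its dyadic interval. The sets $I_m$ lie in upper halves.

The elements of $J_m$ lie between $2^{(1+\alpha)m}$ and $2^{(1+2\alpha)m+1}$. Consecutive elements have ratio at least $2^{\ell_m-1}$. Hence, for every $i$,
$$\sum_{j\in J_m,\ j\ge i}\omega_m^2j^{-2r}\le\max\{i,2^{(1+\alpha)m}\}^{-2r}.\tag{3.3}$$

Let $U_m$ be the matrix of Proposition 3.1 for $(k_m,d_m)$. Index its columns by $I_m$ and its rows $u_j$ by $j\in J_m$. Define
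$$(Tx)_j=\omega_mj^{-r}\rho_m^{-1}\langle u_j,x_{I_m}\rangle\quad\text{for }j\in J_m,$$
and $(Tx)_j=0$ for all other $j$. By (3.3), the $m$-th block of $T$ satisfies
$$\|T_m\|^2\le4m2^{-2r\alpha m}\le1/4.$$
Thus $T$ is compact. It maps lower coordinates to higher ones, so its norm is at most $1/2$ in every weighted $\ell_2$ norm with nonincreasing weights.

Let $\Lambda=\operatorname{diag}(\lambda_j)$, where $\lambda_j>0$ and
$$\lambda_j^2=d_m\ell_m^{-\nu}2^{-(2\gamma+1)m}\quad(j\in I_m),\qquad\lambda_j=j^{-\gamma}\quad\text{for all other }j.$$
Finally, put
$$W=\Lambda(I-T),\qquad A=(W^*W)^{1/2}.$$

We check that $A$ is regular. Since $\lambda_j\le j^{-\gamma}$, the weighted bound for $T$ gives $\|Ax\|^2\le\frac94\sum j^{-2\gamma}x_j^2$. The union of the sets $I_m$ has density zero, so the singular values of $\Lambda$ satisfy $j^\gamma s_j(\Lambda)\to1$. Moreover,
$$j^\gamma s_{2j-1}(\Lambda T)\le j^\gamma s_j(\Lambda)s_j(T)\to0.$$
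Ky Fan's inequality $s_{i+j-1}(X+X')\le s_i(X)+s_j(X')$ now yields $j^\gamma a_j\to1$.

The weights $b_jj^{-2\gamma-1}$ are nonincreasing. Therefore A2 holds as soon as $\lambda_j^2\ge cb_jj^{-2\gamma-1}$. Since $b_j\le j$, only the indices in the sets $I_m$ matter, and it suffices that
$$\inf_{m\in\mathcal M}\frac{m}{k_m\ell_m^{1+\nu}\,b_{2^m}}>0.\tag{3.4}$$

The operator $W$ is injective and has dense range, so $W=OA$ with $O$ unitary. Applying $O$ to the observation changes neither $R_\epsilon$ nor $R_{l\epsilon}$. We may thus assume that we observe
$$y_j=\lambda_j\big(x_j-(Tx)_j\big)+\epsilon\xi_j,$$
with independent standard Gaussian $\xi_j$. The estimator $(y_i/\lambda_i)_{i\in I_m}$ of $x_{I_m}$ has risk
$$V_m=\epsilon^2\ell_m^\nu2^{(2\gamma+1)m}.$$

**Proposition 3.2.** *For every $m\in\mathcal M$ and $\epsilon>0$, we have $R_{l\epsilon}\ge(\rho_m^{-2}+V_m^{-1})^{-1}$.*

*Proof.* Take $(g,w)$ from Proposition 3.1(a). Put $x_{I_m}=\rho_mg$ and $x_j=\omega_mj^{-r}w_j$ for $j\in J_m$, and set the other coordinates to zero. Then $x\in\mathbb B$, by (3.3) and the inequality $\rho_m^2+2^{-2r(1+\alpha)m}\le2^{-2rm}$.

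For $j\in J_m$ we have
$$y_j=\lambda_j\omega_mj^{-r}(w-U_mg)_j+\epsilon\xi_j.$$
Hence, for $i\in I_m$, both $x_i$ and $y_i$ are orthogonal in $L_2(P)$ to every $y_j$ with $j\ne i$. Any linear estimator therefore satisfies
$$E(\hat x_i-x_i)^2\ge\min_sE(sy_i-x_i)^2=\big(d_m\rho_m^{-2}+\lambda_i^2\epsilon^{-2}\big)^{-1}.$$
Summing over $i\in I_m$ gives the claim. ∎

**Proposition 3.3.** *For $\epsilon\le1$,*
$$R_\epsilon\le C\epsilon^{2\kappa}+\sum_{m\in\mathcal M,\ 2^m\le N}(1+2\|T_m\|^2)\Delta_m,$$
*where*
$$\Delta_m=\min\Big\{V_m,\ \frac{(1+o(1))\rho_m^2}{2\ell_m}+\frac{C\ell_m^3V_m}{d_m}\Big\}$$
*and $C$ depends only on $r,\gamma,\nu$.*

*Proof.* Let $x\in\mathbb B$ and $2^m\le N$. We first show that $x_{I_m}$ can be estimated with risk at most $\Delta_m$. Only the second term of the minimum needs proof.

Put $v=x_{I_m}/\rho_m$, so that $\|v\|\le2^{r+1}$. For $j\in J_m$,
$$-\omega_m^{-1}j^{r+\gamma}y_j=\langle u_j,v\rangle-\omega_m^{-1}j^rx_j-\omega_m^{-1}\epsilon j^{r+\gamma}\xi_j.$$
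Let $z_j$ be the left side rounded to the nearest multiple of $1/m$. The rounding makes the choices below measurable.

We have $j^r|x_j|\le1$. Also $\epsilon\le2^{-pm/2}$, so $\epsilon j^{r+\gamma}\le C2^{-m/4}$ by the choice of $\alpha$. By Chebyshev's inequality, outside an event of probability at most $Cm^32^{-m/2}$,
$$\|U_mv-z\|_\infty\le\omega_m^{-1}+2/m.\tag{3.5}$$
The right side is $1+o(1)$. Apply Proposition 3.1(b), after scaling, to the set of all vectors satisfying (3.5). Let $\mathcal C$ consist of the centers of the covering together with zero, and let $v_*$ be a point of $\mathcal C$ nearest to $v$. Then
$$E\|v_*-v\|^2\le\frac{1+o(1)}{2\ell_m}+Cm^32^{-m/2}=\frac{1+o(1)}{2\ell_m}.$$

We select a point of $\mathcal C$ using the observations in $I_m$. They give
$$\tilde v=\big(y_i/(\lambda_i\rho_m)\big)_{i\in I_m}=v+\sigma\xi_{I_m},\qquad\sigma^2=\frac{V_m}{d_m\rho_m^2},$$
and $\tilde v$ is independent of $\mathcal C$. Let $\hat v$ be a point of $\mathcal C$ nearest to $\tilde v$. Let $Z$ be the maximum of $|\langle\xi_{I_m},v'-v_*\rangle|/\|v'-v_*\|$ over $v'\in\mathcal C\setminus\{v_*\}$, with $Z=0$ if this set is empty.

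Given $\mathcal C$, the variable $Z$ is the largest absolute value of at most $\exp(\ell_m^2)$ standard Gaussian variables. Thus $EZ^2\le C\ell_m^2$. By the definition of $\hat v$,
$$\|\hat v-v\|^2-\|v_*-v\|^2\le2\sigma\langle\xi_{I_m},\hat v-v_*\rangle\le2\sigma Z\big(\|\hat v-v\|+\|v_*-v\|\big).$$
So $\|\hat v-v\|\le\|v_*-v\|+2\sigma Z$, and
$$E\|\hat v-v\|^2\le(1+\ell_m^{-1})E\|v_*-v\|^2+C\ell_m^3\sigma^2.$$
The estimator $\rho_m\hat v$ has the required risk.

Now estimate each block $I_m$ with $2^m\le N$ by the estimator that has the smaller bound. For $j\le N$ outside all the sets $I_m$, put $\hat x_j=y_j/\lambda_j+(T\hat x)_j$. This uses only the blocks already estimated, and the error is
$$\hat x_j-x_j=\epsilon j^\gamma\xi_j+\big(T(\hat x-x)\big)_j.$$
These coordinates contribute at most $2\epsilon^2N^{2\gamma+1}+2\sum_m\|T_m\|^2\Delta_m$ to the risk.

Estimate all remaining coordinates by zero. Their indices exceed $N/2$, so they contribute at most $(N/2)^{-2r}$. ∎

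**Sparse sets of blocks.** Take $\nu=1+2/\kappa$, and suppose that each element of $\mathcal M$ is at least twice the preceding one. Define $\epsilon_m$ by $V_m=\ell_m\rho_m^2$, that is,
$$\epsilon_m^2=\tfrac14\,\ell_m^{-2/\kappa}\,2^{-pm}.$$

At $\epsilon=\epsilon_m$ we have $2^m\le N<2^{2m}$, so later blocks do not enter the sum in Proposition 3.3. The earlier blocks have $m'\le m/2$ and contribute at most
$$C\sum_{m'}V_{m'}\le C\rho_m^2m^{\nu+1}2^{-m/2}.$$
Furthermore, both $\epsilon_m^{2\kappa}$ and $\ell_m^3V_m/d_m$ are at most $C\rho_m^2\ell_m^{-2}$. Hence $R_{\epsilon_m}\le(1+o(1))\rho_m^2/(2\ell_m)$.

Proposition 3.2 gives $R_{l\epsilon_m}\ge\rho_m^2/(1+\ell_m^{-1})$. We conclude that
$$\frac{R_{l\epsilon_m}}{R_{\epsilon_m}}\ge(2+o(1))\log k_m,\qquad m\in\mathcal M.\tag{3.6}$$

Suppose that $b_j/\log j$ does not tend to infinity. Since $b$ is monotone, $b_{2^m}/m$ is bounded on an infinite set $\mathcal M$. Take $k_m=k$, a large constant, and thin out $\mathcal M$ so that it is sparse and (3.2) holds. Then (3.4) holds as well. By (3.6), the ratio of the risks exceeds $M$ at every $\epsilon_m$ if $k$ is large enough. This proves the lower bound in (i).

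Suppose that $\liminf b_j/\log j=0$. Then $b_{2^m}/m\to0$ along a sparse set $\mathcal M$. Take $k_m=\lfloor(m/b_{2^m})^{1/2}\rfloor$, which tends to infinity. Conditions (3.2) and (3.4) hold after finitely many $m$ are removed. Now (3.6) proves the lower bound in (ii).

## 4. Proof of Theorem 2.1: Upper Bounds

Up to and including (4.3), $A$ is any bounded self-adjoint operator and $\epsilon$ is small. Let $\Pi_h$ be the projection onto $H_h=\operatorname{span}(\phi_1,\dots,\phi_h)$, with $\Pi_\infty=I$.

For a prior $N(0,Q)$ of finite rank, the Bayes estimator is $\hat x_Q$ and the posterior covariance is
$$\Sigma=Q^{1/2}\big(I+\epsilon^{-2}Q^{1/2}A^2Q^{1/2}\big)^{-1}Q^{1/2}.$$
In particular,
$$\Sigma\le Q,\qquad A\Sigma A\le\epsilon^2I.\tag{4.1}$$
We write $\Sigma_h=\Pi_h\Sigma\Pi_h$.

**The penalty.** Put $n=\lceil\epsilon^{-2/r}\rceil$. Let $\mathcal Q$ be the compact convex set of nonnegative operators on $H_n$ such that $\sum_{j\ge i}Q_{jj}\le i^{-2r}$ for all $i$. For a linear map $S:AH_n\to H_n$, extended by zero on the orthogonal complement, define
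$$F(S,Q)=\operatorname{tr}\big[(I-SA)Q(I-SA)^*\big]+\epsilon^2\operatorname{tr}SS^*.$$
This function is affine in $Q$. It is strictly convex in $S$, and coercive uniformly in $Q$. By the minimax theorem it has a saddle point $(S,Q)$. Since $S$ minimizes $F(\cdot,Q)$, we have $SY=\hat x_Q$, and the saddle value is $G=\operatorname{tr}\Sigma$.

If $x\in\mathbb B\cap H_n$, then $x\otimes x\in\mathcal Q$. So the risk of $\hat x_Q$ at $x$ is $F(S,x\otimes x)\le G$.

For general $x\in\mathbb B$ we have $\Pi_nx\in\mathbb B$ and $\|x-\Pi_nx\|\le\epsilon^2$. Also $\|S\|\le\sqrt G/\epsilon$, and the choice $\phi_1\otimes\phi_1\in\mathcal Q$ shows that $G\ge\epsilon^2/(\epsilon^2+\|A\|^2)$. The triangle inequality gives
$$\sqrt{R_{T\epsilon}}\le\sqrt G+\epsilon^2(1+\|S\|\,\|A\|)=\sqrt G\,(1+O(\epsilon)).\tag{4.2}$$

We now compare $G$ with $R_\epsilon$. The first tool is a form of the standard change of measure inequality.

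**Proposition 4.1.** *Let $\eta$ have a centered Gaussian law of finite rank, with posterior covariance $\Sigma$. Let $D$ be a Borel set with $P_D=P(\eta\in D)>0$. For every estimator and every $h\le\infty$,*
$$\sup_{x\in D}E_x\|\hat x-x\|^2\ge\operatorname{tr}\Sigma_h-2\big(\operatorname{tr}(\Sigma_h^2)\log(1/P_D)\big)^{1/2}.$$

*Proof.* Given $Y$, the vector $\Pi_h(\hat x-\eta)$ is Gaussian with covariance $\Sigma_h$. Whatever its mean, for $\mu>0$ we have
$$Ee^{-\mu\|\hat x-\eta\|^2}\le\det(I+2\mu\Sigma_h)^{-1/2}\le\exp\big(-\mu\operatorname{tr}\Sigma_h+\mu^2\operatorname{tr}(\Sigma_h^2)\big).$$
By Jensen's inequality, the left side is at least $P_D\exp\big(-\mu E[\|\hat x-\eta\|^2\mid\eta\in D]\big)$. Take logarithms and optimize over $\mu$. ∎

**Proposition 4.2.** *Let $\eta\sim N(0,Q)$ with $Q\in\mathcal Q$. For $s\ge1$, $0<\delta\le1$ and $\tau=(1+\delta)s$,*
$$-\log P(\eta\in\sqrt\tau\,\mathbb B)\le CL\delta^{-1}\sqrt s\,e^{-s/2},$$
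*where $C$ depends only on $r$.*

*Proof.* The variable $X_i=i^{2r}\sum_{j\ge i}\eta_j^2$ is a nonnegative combination of independent $\chi_1^2$ variables, and $EX_i\le1$. Hence $Ee^{\mu X_i}\le(1-2\mu)^{-1/2}$ for $0\le\mu<1/2$, and
$$P(X_i>s)\le\sqrt s\,e^{(1-s)/2}.$$

The centered variable $Z=X_i-EX_i$ satisfies $EZ^4\le15(EZ^2)^2$. Unless $Z$ vanishes, the Cauchy–Schwarz and Hölder inequalities give
$$P(Z\le0)\ge\frac{(E|Z|)^2}{4EZ^2}\ge\frac{(EZ^2)^2}{4EZ^4}\ge\frac1{60}.$$
In either case, $-\log P(X_i\le s)\le60P(X_i>s)$.

Group the indices $i\le n$ by the integer part of $2r\log i/\log(1+\delta)$. There are at most $CL/\delta$ groups. If $X_i\le s$ for the least index of each group, then $\eta\in\sqrt\tau\,\mathbb B$.

The sets $\{X_i\le s\}$ are closed, convex and symmetric. By the Gaussian correlation inequality [11], the centered Gaussian measure of an intersection of such sets is at least the product of their measures. This proves the claim. ∎

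Apply both propositions to the saddle point $Q$, with $D=\sqrt\tau\,\mathbb B$. By scaling, the minimax risk on $D$ equals $\tau R_{\epsilon/\sqrt\tau}$. Since noise can be added to an observation, $R_{\epsilon/\sqrt\tau}\le R_\epsilon$. By (4.1), $\operatorname{tr}\Sigma_h\ge G-h^{-2r}$, and clearly $\operatorname{tr}(\Sigma_h^2)\le G\|\Sigma_h\|$. We obtain
$$\frac{\tau R_\epsilon}{G}\ge\frac{\tau R_{\epsilon/\sqrt\tau}}{G}\ge1-\frac{h^{-2r}}G-C\Big(\frac{L\|\Sigma_h\|}{G}\cdot\frac{\sqrt s\,e^{-s/2}}{\delta}\Big)^{1/2}.\tag{4.3}$$

**Use of A1.** Consider the auxiliary prior with covariance $\frac12(2N)^{-2r-1}\Pi_{2N}$. By Markov's inequality it gives $\mathbb B$ probability at least $1/2$.

By A1 and the min-max principle, at least $N$ eigenvalues of $\Pi_{2N}A^2\Pi_{2N}$ on $H_{2N}$ are at most $CN^{-2\gamma}$. The posterior covariance of this prior therefore has trace at least $cN^{-2r}$. The trace of its square is at most $N^{-4r-1}$. Proposition 4.1 and (4.2) yield
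$$R_\epsilon\ge c\epsilon^{2\kappa},\qquad G\ge c\epsilon^{2\kappa}.\tag{4.4}$$

**Use of A2.** Return to the saddle point. Take $h=MN$ with a fixed positive integer $M$. By (4.4),
$$h^{-2r}/G\le C_1M^{-2r},\tag{4.5}$$
where $C_1$ does not depend on $M$.

By A2, $\|\Pi_hx\|^2\le C\|Ax\|^2\max_{j\le h}(j^{2\gamma+1}/b_j)$. Apply this on the range of $\Sigma^{1/2}$ and use (4.1). Splitting the maximum at $j=\sqrt h$, we get
$$\|\Sigma_h\|\le C\epsilon^2\max_{j\le h}\frac{j^{2\gamma+1}}{b_j}\le C\epsilon^2\Big(h^{\gamma+1/2}+\frac{h^{2\gamma+1}}{b_{\lceil\sqrt h\rceil}}\Big).$$
Since $L\asymp\log h$, it follows from (4.4) that, as $\epsilon\to0$,
$$\frac{L\|\Sigma_h\|}{G}\le C(M)\frac{\log h}{b_{\lceil\sqrt h\rceil}}+o(1).\tag{4.6}$$

If $b_j/\log j\to\infty$, the right side of (4.6) tends to zero. Take $s=1$ in (4.3). Then
$$\liminf_{\epsilon\to0}\frac{R_\epsilon}G\ge\frac{1-C_1M^{-2r}}{1+\delta}.$$
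Let $M\to\infty$ and $\delta\to0$, and use (4.2). This proves (i).

If $\liminf b_j/\log j>0$, the right side of (4.6) is bounded. Take $\delta=1$. Choose first $M$ and then $s$ so large that the right side of (4.3) is at least $1/2$. Then $G\le4sR_\epsilon$, and (4.2) proves (ii). ∎

## 5. Proof of Theorem 2.2

For the lower bound, use the operator of Section 3 with $\nu=1+2/\kappa$. Let $\mathcal M$ consist of all sufficiently large powers of two, and put
$$k_m=\big\lfloor m^{1-\beta}/\log^{\nu+7}m\big\rfloor.\tag{5.1}$$
Conditions (3.2) and (3.4) hold, because $b_{2^m}\asymp m^\beta$. We have $\log k_m\sim(1-\beta)\log m$ and $\log\log(1/\epsilon_m)\sim\log m$. So (3.6) gives
$$\limsup_{\epsilon\to0}\frac{R_{l\epsilon}}{R_\epsilon\log\log(1/\epsilon)}\ge2(1-\beta).$$

For the upper bound, (4.6) gives $L\|\Sigma_h\|/G=O(L^{1-\beta})$ for each fixed $M$. In (4.3) take
$$s=2(1-\beta)\log L+4\log\log L,\qquad\delta=1/\log L.$$
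Then
$$L^{1-\beta}\delta^{-1}\sqrt s\,e^{-s/2}=\sqrt s/\log L\to0.$$
Since $M$ is arbitrary, (4.2), (4.3) and (4.5) imply
$$R_{T\epsilon}\le(1+o(1))\,\tau R_{\epsilon/\sqrt\tau}\le(1+o(1))\,\tau R_\epsilon,\qquad\tau\sim2(1-\beta)\log L.\tag{5.2}$$
This proves (2.1).

Without A1 and A2, take $h=\infty$ in (4.3) and use $\|\Sigma\|\le G$. The same argument gives (5.2) with $\beta=0$. ∎

## 6. Proof of Theorem 2.3

Write $\ell=\log L$. If $R_\epsilon=O(\epsilon^{2\kappa})$, then (5.2) with $\beta=0$ gives
$$R_{T\epsilon}\le C\tau(\epsilon^2/\tau)^\kappa\le C\epsilon^{2\kappa}\ell^{1-\kappa}.\tag{6.1}$$
This proves the last assertion of the theorem.

For the example, use the operator of Section 3 with $\nu=1/\kappa-1$. Let $\mathcal M$ consist of all sufficiently large integers, and define $k_m$ by (5.1). Conditions (3.2) and (3.4) hold, so $A$ is regular and belongs to $\mathcal A(b)$. In addition,
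$$\ell_m\asymp\log m,\qquad d_m\ge c\ell_m^{\nu+6}.$$

Choose $m$ with $2^{-pm}\asymp\epsilon^2\ell^\nu$. Then $m\asymp L$, $\ell_m\asymp\ell$ and
$$V_m\asymp\rho_m^2\asymp\epsilon^{2\kappa}\ell^{1-\kappa}.$$
Proposition 3.2 yields
$$R_{l\epsilon}\ge c\epsilon^{2\kappa}\ell^{1-\kappa}.\tag{6.2}$$

To bound $R_\epsilon$, choose $m_*$ with $2^{-pm_*}\asymp\epsilon^2\ell^{1/\kappa}$. In Proposition 3.3, use the first term of $\Delta_m$ for $m\le m_*$ and the second term for $m>m_*$. Since $(2\gamma+1)/p=1-\kappa$, we have
$$\sum_{m\le m_*}V_m\le C\epsilon^2\ell^\nu\big(\epsilon^2\ell^{1/\kappa}\big)^{\kappa-1}=C\epsilon^{2\kappa},$$
$$\sum_{m>m_*}\frac{\rho_m^2}{\ell_m}\le\frac C\ell\big(\epsilon^2\ell^{1/\kappa}\big)^\kappa=C\epsilon^{2\kappa},$$
$$\sum_{2^m\le N}\frac{\ell_m^3V_m}{d_m}\le C\epsilon^2N^{2\gamma+1}\le C\epsilon^{2\kappa}.$$
Thus $R_\epsilon\le C\epsilon^{2\kappa}$. Together with (4.4), (6.1) and (6.2), this proves the theorem. ∎
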